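# APPROXIMATION LIMITS FOR MONOTONIC TREE NETWORK LOCATION PROBLEMS WHEN ONLY LOCATIONS CAN BE EVALUATED

Claude

*Autonomous unpublished manuscript*

Erkut, Francis, Lowe and Tamir showed that a convex, nondecreasing function of the distances between facilities on a tree can be minimized efficiently, even when an oracle supplies the function. Their oracle must accept vectors that are not the distances of any placement. We ask what can be achieved with polynomially many evaluations of actual placements. For convex Lipschitz costs we find the best additive error on every tree. For maxima of nonnegatively weighted sums of distances to existing facilities, the best approximation factor on every tree of maximum degree Δ ≥ 2 is Δ − 1, up to an arbitrarily small additive tolerance. Improving on either value takes exponentially many evaluations. When the sums may also contain distances between new facilities, no factor depending only on the degree is possible: on a family of trees with m vertices and maximum degree 10, even the factor exp(c√(log m)), for a constant c > 0, takes exponentially many evaluations.

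---

The cost of a location plan is sometimes known only through a procedure, such as a simulation, which accepts a plan and reports a number. We study how much of the theory of tree network location survives in this situation.

Let $T$ be a tree with positive arc lengths, vertices $v_1,\dots,v_m$, maximum degree $\Delta\ge2$ and diameter $\rho$. A *branch* at a point $x$ is a component of $T\setminus\{x\}$. New facilities are placed at arbitrary points $X=(x_1,\dots,x_n)\in T^n$, and $D(X)$ lists all the distances $d(x_j,v_i)$ and $d(x_j,x_k)$.

Erkut, Francis, Lowe and Tamir (1989), henceforth EFLT, minimize $f(D(X))$ for nondecreasing $f$ by minimizing $f(Z)$ over the polyhedron of vectors $Z$ that dominate some $D(X)$. They point out that, for convex $f$ given by an oracle, the ellipsoid method then attains any desired accuracy in polynomial time. This method evaluates $f$ at vectors $Z$ that correspond to no plan. We remove that privilege, and obtain the following evaluation problem.

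**Problem PE**

Minimize $F(X)$ over $X\in T^n$, given $T$, $n$, an oracle returning the exact value $F(X)$ for any $X\in T^n$, and a number $L$ such that

$$|F(X)-F(X')|\le L\max_j d(x_j,x'_j)\quad\text{for all }X,X'.\tag{1}$$

Write $F^*$ for the minimum. A randomized algorithm has *guarantee* $(R,e)$ for a class of costs if, on each cost in the class, it returns with probability at least $2/3$ a plan satisfying

$$F(X)\le RF^*+eL.$$

We consider three nested classes. A cost is *convex* if it is a convex function of time whenever all facilities travel at constant speeds along shortest paths. Every entry of $D(X)$ is convex (Dearing, Francis and Lowe 1976). A *max-sum cost* is a finite maximum

$$F(X)=\max_h\{c_h+w_h^TD(X)\},\qquad c_h\ge0,\quad w_h\ge0.$$

These are the isotone polyhedral convex functions of EFLT with nonnegative data. They are convex, and are closed under sums and maxima. A max-sum cost is *without mutual communication* if all weights on the distances $d(x_j,x_k)$ are zero. The facilities still interact through the maximum.

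Our results involve the number

$$\kappa=\max\ \frac{r-2}{1/d(c,u_1)+\dots+1/d(c,u_r)},\tag{2}$$

where $c$ ranges over the vertices, $r\ge2$, and $u_1,\dots,u_r$ are vertices in distinct branches at $c$. It is zero exactly when $T$ is a path. With polynomially many evaluations, and up to an arbitrarily small additive tolerance, we show that:

1. for convex costs, the best additive error is $\kappa L$;
2. for max-sum costs without mutual communication, the best factor is $\Delta-1$;
3. for general max-sum costs, the factor $\exp(c\sqrt{\log m})$ is unattainable on certain trees with $\Delta=10$.

The first two statements hold for every tree. The third is a lower bound only. We have no matching algorithm for it, and we do not know whether 10 can be lowered to 3.

Tansel, Francis and Lowe (1983) asked why location problems are easier on trees, and offered convexity as part of the answer. EFLT offered their reformulation as another part. Our results measure what the reformulation adds to convexity.

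There is related work on convex optimization in metric spaces. Goodwin et al. (2024a) minimize over cubical complexes one cell at a time and prove termination, but $T^n$ has $(m-1)^n$ maximal cells. Goodwin et al. (2024b) obtain convergence rates from a stronger oracle, which supplies an entire ray. Criscitiello and Boumal (2023) give lower bounds on negatively curved manifolds. Huber and Kolmogorov (2013) study a discrete relative of convexity on products of stars, and their Lemma 1 is a discrete form of our inequality (8). We know of no earlier determination of the accuracy attainable for **PE**.

We borrow several ideas. Hiding a random solution behind a fixed function is a standard method for submodular problems (Feige, Mirrokni and Vondrák 2011), and Chen (2026) uses independent hidden labels for a maximization problem. The replication in Section 2 is modeled on the symmetry gap method of Vondrák (2013). The tendency of means to stay at branch points, which causes the loss in Section 3, is the stickiness of Hotz et al. (2013). We estimate gradients in the manner of Lee, Sidford and Vempala (2018).

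Section 1 proves the lower bounds in statements 1 and 2. Section 2 contains the main construction, which proves statement 3. Section 3 gives algorithms matching the bounds of Section 1, and Section 4 is an example. Two technical lemmas are proved in the Appendix.

## 1. Lower Bounds for an Arbitrary Tree

All our lower bounds use the following standard observation.

**Hiding Lemma.** *Let $B$ be a fixed cost and $F_Y$ a random cost, all satisfying (1) with the same $L$. Suppose that $B\ge a$ everywhere, that $\Pr[F_Y^*>b]\le\pi$, and that $\Pr[F_Y(X)\ne B(X)]\le\pi$ for each fixed $X$. If $a>Rb+eL$, then an algorithm with guarantee $(R,e)$ on these costs needs at least $2/(3\pi)-2$ evaluations in the worst case.*

**Proof.** Suppose $Q$ evaluations suffice. Fix the random choices of the algorithm and run it on $B$. Its queries and its output are at most $Q+1$ plans, none depending on $Y$. Except with probability $(Q+2)\pi$, the cost $F_Y$ agrees with $B$ on all of them and $F_Y^*\le b$. The run on $F_Y$ is then identical, and its output violates the guarantee. Averaging over the random choices gives $2/3\le(Q+2)\pi$. ∎

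**Theorem 1.** *Fix a tree with $\Delta\ge3$. Even for max-sum costs without mutual communication, $\exp(\Omega(n))$ evaluations are needed for*

*(a) the guarantee $(1,e)$, for any fixed $e<\kappa$;*

*(b) the guarantee $(R,e)$, for any fixed $1\le R<\Delta-1$ and any sufficiently small fixed $e>0$.*

**Proof.** Take vertices $u_1,\dots,u_r$, with $r\ge3$, in distinct branches at a vertex $c$. Put $\omega=1/\sum_i d(c,u_i)^{-1}$. Draw destinations $y_1,\dots,y_n$ independently, with

$$\Pr[y_j=u_i]=\omega/d(c,u_i).$$

Let $l_j=d(c,y_j)$ and $\bar l=\frac1n\sum_j l_j$. Each of the $r$ branches contributes exactly $\omega$ to the expectation of $l_j$.

For $0<\eta<\omega$ put $a=(r-1)\omega-\eta$ and $b=\omega+2\eta$. Define

$$B(X)=a+\frac1n\sum_j d(x_j,c),$$

$$F_Y(X)=\max_t\ \frac1n\sum_j\big[t_jd(x_j,y_j)+(1-t_j)d(x_j,c)\big],\tag{3}$$

where $t$ ranges over the vectors in $[0,1]^n$ with $\frac1n\sum_j t_jl_j=\min\{a,\bar l\}$. It suffices to maximize over the vertices of this polytope. Thus both functions are max-sum costs without mutual communication, and both satisfy (1) with $L=1$.

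Since $d(x_j,y_j)\le d(x_j,c)+l_j$, we have $F_Y\le B$. Fix $X$, and let $J$ be the set of $j$ for which $c$ lies on the path from $x_j$ to $y_j$. If $\frac1n\sum_{j\in J}l_j\ge a$, some admissible $t$ is supported on $J$, and so $F_Y(X)=B(X)$.

Each $x_j$ lies in at most one branch at $c$. Hence $\frac1n\sum_{j\in J}l_j$ is an average of independent variables in $[0,\rho]$, each with mean at least $(r-1)\omega$. By the inequality of Hoeffding (1963), it falls below $a$ with probability at most $\pi=\exp(-2n\eta^2/\rho^2)$. Likewise $F_Y(Y)=\max\{0,\bar l-a\}$ exceeds $b$ with probability at most $\pi$.

For small $\eta$, the Hiding Lemma therefore applies whenever $(r-1)\omega>R\omega+e$. For (a), choose $c$ and the $u_i$ to attain (2), so that $(r-2)\omega=\kappa$. For (b), take $r=\Delta$. ∎

## 2. The Case of Mutual Communication

In (3), a facility that has entered its correct branch is disguised by tying it to $c$. That tie must be paid for at the hidden plan $Y$, and this limits the ratio. A tie to another facility with the same destination would cost nothing at $Y$. We now arrange many levels of facilities so that almost all the disguise is provided by such ties.

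It is convenient to use auxiliary facilities and then remove them. The following lemma, proved in the Appendix, is a consequence of the reformulation used by EFLT.

**Elimination Lemma.** *If $\Psi(X,\zeta)$ is a max-sum cost of the facilities $X$ and $\zeta$, then $\min_\zeta\Psi(X,\zeta)$ is a max-sum cost of $X$.*

Let $T_k$ be the rooted tree with unit arcs in which every vertex of depth less than $2k^2$ has nine children, and the vertices of depth $2k^2$ are leaves. Then $\Delta=10$ and $\log m=\Theta(k^2)$. A point is *below* a vertex $v$ if it lies in a branch at $v$ containing a child of $v$. Let $\Lambda_v$ be the set of leaves below $v$, and let $\lambda_t$ be the ancestor at depth $t$ of a leaf $\lambda$.

Define $k$ blocks of depths by

$$I_i=\{2k(i-1),\dots,2k(i-1)+k-1\},\qquad i=1,\dots,k,$$

and put $I_0=I_{k+1}=\emptyset$. Depths in different blocks differ by more than $k$. A *site* is a vertex whose depth is in some block. Every site is at distance more than $k$ from the leaves.

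For each site $v$ and each $\lambda\in\Lambda_v$ we introduce an auxiliary facility, located at $\zeta_{v\lambda}$. The facilities with the same $v$ form the *group* of $v$. We write $\zeta_t(\lambda)$ for $\zeta_{v\lambda}$ when $v=\lambda_t$. Let $S(\zeta)$ be the largest distance between two facilities in a common group.

With $\gamma=50/49$, define the max-sum cost

$$G(\zeta)=\sum_{i=1}^k\gamma^i\sum_{t\in I_i}9^{-t}\sum_{v\text{ of depth }t}\Big[4\max_{\lambda\in\Lambda_v}d(\zeta_t(\lambda),\lambda)+\max_{\lambda\in\Lambda_v}\frac1k\sum_{s\in I_{i-1}}d(\zeta_t(\lambda),\zeta_s(\lambda))\Big].$$

If $\zeta_{v\lambda}=\lambda$ throughout, then $G=0$. If instead each group is gathered at a single point $z_v$, we write $G(z)$ for the value. In that case the first maximum equals $d(z_v,v)+2k^2-t$, so the last block alone gives

$$G(z)\ge4k^2\gamma^k.\tag{4}$$

The next lemma says that spreading each group along a path gains almost nothing. Put

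$$\beta=50k^3\gamma^k\exp(-k/7000).$$

**Averaging Lemma.** *Suppose the group of each site $v$ lies on a path $\Pi_v$ of positive length, and let $z_v$ be the arithmetic mean of the group along $\Pi_v$. Then $G(\zeta)\ge G(z)-\beta S(\zeta)$.*

**Proof.** By continuity we may assume that the $z_v$ are distinct and are not vertices. Parametrize $\Pi_v$ by arc length, with origin at $z_v$, so that the positive direction at $z_v$ leads away from $v$.

Let $\lambda$ be a uniformly random leaf, and let $\mathrm E_t$ denote expectation given $\lambda_t$. Write $\zeta_t$ for $\zeta_t(\lambda)$, write $z_t$ for the mean of the group of $\lambda_t$, and let $\xi_t$ be the coordinate of $\zeta_t$. Then

$$\mathrm E_t\xi_t=0,\qquad|\xi_t|\le S(\zeta).$$

Let $\sigma_{ts}=\pm1$ be the derivative of $d(\cdot,z_s)$ at $z_t$ in the positive direction. Distance is convex on a product of two paths, so

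$$d(\zeta_t,\zeta_s)\ge d(z_t,z_s)+\sigma_{ts}\xi_t+\sigma_{st}\xi_s.$$

Let $A_t$ be the event that $z_t$ and $\lambda$ lie in the same branch at $\lambda_t$. It is determined by $\lambda_{t+1}$. Given $\lambda_t$, its probability is $1/9$ if $z_t$ is below $\lambda_t$, and 0 otherwise. Outside $A_t$, the path from $z_t$ to $\lambda$ passes through $\lambda_t$, and hence

$$d(\zeta_t,\lambda)\ge d(z_t,\lambda_t)+2k^2-t+\xi_t.$$

We shall choose random variables $u_t$ and $w_t$ with

$$u_t,w_t\ge0,\qquad\mathrm E_tu_t=1,\qquad\mathrm E_tw_t=4,\qquad w_t=0\text{ on }A_t.\tag{5}$$

Bound the two maxima in $G$ from below by averages, weighted by $w_t/4$ and $u_t$ respectively. The inequalities above give

$$G(\zeta)\ge G(z)+\sum_i\gamma^i\sum_{t\in I_i}\mathrm E\big[(w_t+\bar\sigma_tu_t+\phi_t)\xi_t\big],\tag{6}$$

where, for $t\in I_i$,

$$\bar\sigma_t=\frac1k\sum_{s\in I_{i-1}}\sigma_{ts},\qquad\phi_t=\frac\gamma k\sum_{s\in I_{i+1}}\sigma_{ts}u_s.$$

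Note that $\bar\sigma_t$ depends only on $\lambda_t$. Our aim is to make the whole coefficient of $\xi_t$ depend only on $\lambda_t$, apart from a small error.

We define the weights for blocks $k,k-1,\dots,1$ in turn, so that $\phi_t$ is known when depth $t$ is treated. Let $\phi'_t$ be the point of $[-2,2]$ nearest to $\phi_t$, and put

$$h_t=4+\mathrm E_t\phi'_t-\phi'_t.$$

Then $0\le h_t\le8$ and $\mathrm E_th_t=4$. Next put

$$\theta_t=\begin{cases}h_t&\text{on }A_t,\\[2pt]-\frac98\,\mathrm E_t[h_t1_{A_t}]&\text{outside }A_t,\end{cases}\qquad u_t=1+\theta_t,\qquad w_t=h_t-\theta_t.$$

We have $\mathrm E_t\theta_t=0$, and $-1\le\theta_t\le0$ outside $A_t$. Therefore (5) holds, and $u_t\le1+8\cdot1_{A_t}$. The coefficient in (6) is

$$w_t+\bar\sigma_tu_t+\phi_t=\big(4+\mathrm E_t\phi'_t+\bar\sigma_t\big)+(\bar\sigma_t-1)\theta_t+(\phi_t-\phi'_t).$$

The first term depends only on $\lambda_t$, so it contributes nothing to (6).

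The second term has absolute value at most 16. Suppose $i\ge2$ and this term is nonzero. Since $\theta_t\ne0$, the point $z_t$ is below $\lambda_t$. Since $\bar\sigma_t\ne1$, some $z_s$ with $s\in I_{i-1}$ lies beyond $z_t$, and so is also below $\lambda_t$. Given $\lambda_s$, the point $z_s$ is fixed and is below at most one vertex of depth $t$. As $t-s>k$, the second term is nonzero with probability at most $k9^{-k}$.

The third term has absolute value at most $9\gamma<10$. If at most $3k/25$ of the events $A_s$, $s\in I_{i+1}$, occur, then

$$|\phi_t|\le\gamma(1+24/25)=2,$$

and the third term vanishes. Each of these events has probability at most $1/9$ given the earlier ones. Their number is therefore stochastically dominated by a binomial variable with parameters $k$ and $1/9$. By Hoeffding's inequality, the third term is nonzero with probability at most $\exp(-2k(2/225)^2)\le\exp(-k/7000)$.

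Thus the double sum in (6) is at least $-S(\zeta)$ times

$$16k\gamma+k^2\gamma^k\big(16k9^{-k}+10\exp(-k/7000)\big).$$

Since $\gamma^{-k}\le\exp(-k/50)$, this quantity is at most $\beta$. ∎

We now attach many new facilities to each group at random, so that any one plan is very likely to pull all members of a group in nearly the same way.

**Theorem 2.** *Let $k$ be sufficiently large, let $T_k$ have $m$ vertices, and let $n\ge m^{10}$. Put*

$$R_k=\frac{\exp(k/7000)}{200k^3}=\exp\big(\Theta(\sqrt{\log m})\big).$$

*Any algorithm with guarantee $(R_k,m^{-2})$ for max-sum costs on $T_k$ needs at least $\exp(n/m^9)$ evaluations.*

**Proof.** Put $N=\lfloor n/m\rfloor$, $M=48m\gamma^k$ and $\delta=m^{-4}$. Give each site $v$ its own set $J_v$ of $N$ new facilities, and ignore any facilities left over. For $j\in J_v$ draw $y_j$ uniformly from $\Lambda_v$, independently. Define

$$F_Y(X)=\min_\zeta\Big\{G(\zeta)+2\beta S(\zeta)+\frac MN\sum_v\sum_{j\in J_v}d(x_j,\zeta_{v\,y_j})\Big\},\tag{7}$$

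$$B(X)=\min_z\Big\{G(z)+\frac MN\sum_v\sum_{j\in J_v}d(x_j,z_v)\Big\}.$$

By the Elimination Lemma both are max-sum costs. They satisfy (1) with $L=Mm$. Gathering each group at one point shows that $F_Y\le B$.

By (4), $B\ge a=4k^2\gamma^k$. Taking $x_j=y_j$ and $\zeta_{v\lambda}=\lambda$, for which $S\le4k^2$, gives $F_Y^*\le b=8k^2\beta$. Hence, for large $k$,

$$a-R_kb=2k^2\gamma^k>48\gamma^k=m^{-2}L.$$

It remains to bound the probability that $F_Y(X)<B(X)$ for a fixed $X$. For $C\subseteq T$, let $N_v(C)$ count the $j\in J_v$ with $x_j\in C$, and let $N_{v\lambda}(C)$ count those which also have $y_j=\lambda$. Call $Y$ *balanced* if

$$\big|N_{v\lambda}(C)-N_v(C)/|\Lambda_v|\big|\le\delta N$$

for all sites $v$, all $\lambda\in\Lambda_v$, and all $C$ that are either $T$ or a branch at some point.

For a given $v$, these sets $C$ select at most $2(m+N)$ different subsets of $J_v$. (Make the $x_j$ vertices and count directed arcs.) By Hoeffding's inequality, $Y$ is balanced except with probability

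$$\pi=4m^2(m+N)\exp(-2N/m^8).$$

Suppose $Y$ is balanced. We show in three steps that $F_Y(X)\ge B(X)$.

**i.** For each site $v$ there is a path $\Pi_v$ of positive length such that $N_v(C)\le N/3$ for every component $C$ of $T\setminus\Pi_v$.

Start at a median of the points $x_j$, $j\in J_v$, where every branch holds at most $N/2$ of them. Leave along the two fullest branches, or along the only branch if the median is a leaf. At each later vertex continue into the fullest onward branch, until a leaf is reached. A branch passed over at the median holds at most $N/3$ points, and one passed over later holds at most $N/4$.

**ii.** In (7) we may assume that every $\zeta_{v\lambda}$ lies on $\Pi_v$.

Suppose $\zeta_{v\lambda}$ lies in a component $C$ of $T\setminus\Pi_v$. Move it to the nearest point of $\Pi_v$, a distance $l$ away. The set $C$ is a branch at that point. The cost $G+2\beta S$ rises by at most $(6\gamma^k+2\beta)l$, which is at most $8\gamma^kl$ for large $k$.

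The distance to each attached $x_j$ outside $C$ falls by $l$, and the distance to each one inside $C$ rises by at most $l$. By balance,

$$N_{v\lambda}(T)-2N_{v\lambda}(C)\ge\frac N{3|\Lambda_v|}-3\delta N\ge\frac N{6m}.$$

So the last term of (7) falls by at least $Ml/(6m)=8\gamma^kl$, and the move does not increase the objective.

**iii.** If every group lies on its path, the objective in (7) is at least $B(X)$.

Let $z_v$ be the group means. By continuity we may assume that no $z_v$ is a vertex or one of the $x_j$. Let $\xi_{v\lambda}$ be the coordinate of $\zeta_{v\lambda}$ along $\Pi_v$, measured from $z_v$. For $j\in J_v$,

$$d(x_j,\zeta_{v\,y_j})\ge d(x_j,z_v)+\sigma_j\xi_{v\,y_j},$$

where $\sigma_j=\pm1$ is determined by which of the two branches at $z_v$ contains $x_j$. By balance, the sum of $\sigma_j$ over the $j\in J_v$ with $y_j=\lambda$ is within $2\delta N$ of a number independent of $\lambda$. Also $\sum_\lambda\xi_{v\lambda}=0$, and there are at most $m^2$ pairs $(v,\lambda)$. The last term of (7) is therefore at least

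$$\frac MN\sum_v\sum_{j\in J_v}d(x_j,z_v)-2M\delta m^2S(\zeta).$$

For large $k$ we have $2M\delta m^2=96\gamma^k/m\le\beta$. The term $2\beta S(\zeta)$ thus covers both this loss and the loss in the Averaging Lemma, which proves iii.

Consequently $F_Y(X)=B(X)$ whenever $Y$ is balanced, and the Hiding Lemma applies. Since $n/m^9\ge n^{1/10}$, for large $k$ we have $\pi\le\exp(-1.25\,n/m^9)$, and so $2/(3\pi)-2\ge\exp(n/m^9)$. ∎

The constants have not been optimized, and the theorem is of asymptotic interest only. On the same trees the factor 9 is attainable without mutual communication, as we show next.

## 3. Algorithms That Attain the Bounds of Section 1

We keep the ellipsoid method, but apply it to probability distributions on the vertices, one for each facility. Each such vector of distributions is converted into a plan, and evaluations near that plan supply a cut.

Suppose one branch at a point $x$ has been designated *forward*. Put $s(y)=d(x,y)$ for $y$ in this branch, and $s(y)=-d(x,y)$ for all other $y$. The function $s$ is affine on every arc, and $|s(y)-s(y')|\le d(y,y')$. The *arc of $x$* is the arc along which the forward branch leaves $x$. We use $s$ as the coordinate on that arc.

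For a distribution $p$ on the vertices, let $\mu^+$ and $\mu^-$ be the expectations of the positive and negative parts of $s$.

**Balance Lemma.** *For each $p$ we can find, in polynomial time, a point $x$ and a forward branch such that*

$$\mu^+\le\mu^-\le(\Delta-1)\mu^+,\qquad\mu^--\mu^+\le\kappa,$$

*and such that $\mu^+=\mu^-$ if $x$ is not a vertex.*

**Proof.** Let $x$ minimize $\sum_vp(v)d(x,v)^2$, which is a quadratic on each arc. For a branch $C$ at $x$, put $\mu_C=\sum_{v\in C}p(v)d(x,v)$. Moving into $C$ cannot reduce the objective, so $\mu_C$ is at most the sum of the other $\mu_{C'}$. Declare a branch with largest $\mu_C$ forward. All claims except the one involving $\kappa$ follow, and for that one we may assume $x$ is a vertex.

Let $d_C$ be the largest distance from $x$ to a vertex of $C$. Then $\sum_C\mu_C/d_C\le1$. With $K_\tau=\{C:\mu_C>\tau\}$, definition (2) gives

$$\mu^--\mu^+=\int_0^{\mu^+}(|K_\tau|-2)\,d\tau\le\kappa\int_0^{\mu^+}\sum_{C\in K_\tau}\frac1{d_C}\,d\tau=\kappa\sum_C\frac{\mu_C}{d_C}\le\kappa.\qquad∎$$

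Given $p=(p_1,\dots,p_n)$, apply the lemma to each $p_j$ to obtain $x_j$, $s_j$ and $\mu_j^\pm$. The product of the arcs of the $x_j$ is a Euclidean box, on which $F$ is convex in the ordinary sense. We define a target value $V$ and functions $\ell_j$ in two cases.

**Case (a): convex costs.** Put $V=F^*+\kappa L$ and $\ell_j=s_j+\mu_j^--\mu_j^+$.

**Case (b): max-sum costs without mutual communication.** Put $V=(\Delta-1)F^*$. Obtain $\ell_j$ from $s_j$ by multiplying its positive values by $\mu_j^-/\mu_j^+$, taken to be 1 if both are zero.

In both cases $\ell_j$ has mean zero under $p_j$, is affine on every arc, and satisfies $|\ell_j|\le m\rho$.

**Cut Lemma.** *Let $X'$ be an interior point of the box, with $d(x_j,x'_j)\le\eta$ for all $j$, at which $F$ has a gradient $g$. If $Y$ is an optimal plan, then*

$$\sum_jg_j\ell_j(y_j)\le V-F(X)+2L\eta.$$

**Proof.** By (1), $\|g\|_1\le L$ and $F(X')\ge F(X)-L\eta$.

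In case (a), move every facility from $x'_j$ to $y_j$ in unit time. The motion starts inside the box, with velocities $s_j(y_j)-s_j(x'_j)$. Convexity gives

$$F(Y)\ge F(X')+\sum_jg_j\big(s_j(y_j)-s_j(x'_j)\big)\ge F(X)+\sum_jg_js_j(y_j)-2L\eta.\tag{8}$$

Since $|\ell_j-s_j|\le\kappa$, the claim follows.

In case (b), let $v$ be a vertex, and let $\sigma=\pm1$ be the slope of $d(\cdot,v)$ on the arc of $x_j$. Then $s_j(v)=-\sigma d(x_j,v)$, so for every $y$,

$$d(x_j,v)+\sigma s_j(y)=\sigma\big(s_j(y)-s_j(v)\big)\le d(y,v).$$

If $\sigma=-1$ or $s_j(y)\le0$, replacing $s_j$ by $\ell_j$ does not increase the left side. Otherwise both terms on the left are nonnegative, and the replacement multiplies one of them by at most $\Delta-1$. In either event,

$$d(x_j,v)+\sigma\ell_j(y)\le(\Delta-1)\,d(y,v).\tag{9}$$

Let $\Phi=c_h+w_h^TD$ be a sum attaining the maximum at $X'$. It is affine on the box, so its gradient is $g$, and $\Phi(X)\ge F(X)-2L\eta$. Adding the inequalities (9) with the weights $w_h$, and using $c_h\ge0$, gives

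$$\Phi(X)+\sum_jg_j\ell_j(y_j)\le(\Delta-1)\Phi(Y)\le V.\qquad∎$$

The gradient can be estimated from values by the following lemma, proved in the Appendix.

**Gradient Lemma.** *For any positive $\eta$, $\varepsilon'$ and $\pi'$, we can use $n+1$ evaluations to find a random point $X'$ as in the Cut Lemma and a vector $\hat g$ such that $\|\hat g-g\|_1\le\varepsilon'$ with probability at least $1-\pi'$.*

**Theorem 3.** *For every tree with $\Delta\ge2$ and every $0<\varepsilon\le\rho$, there are algorithms that use $O(m^2n^3\log(mn\rho/\varepsilon))$ evaluations and polynomially many operations on real numbers, and have*

*(a) the guarantee $(1,\kappa+\varepsilon)$ for convex costs;*

*(b) the guarantee $(\Delta-1,\varepsilon)$ for max-sum costs without mutual communication.*

**Proof.** Let $P$ be the product of $n$ probability simplices on the vertices. After dropping one coordinate of each simplex, $P$ has full dimension $\nu=n(m-1)$. It lies in the ball of radius $\sqrt\nu$ about the origin, and contains a cube of side $1/m$.

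Run the ellipsoid method starting from this ball. If the current center $p$ is outside $P$, cut with a violated constraint. Otherwise form $X$ and the $\ell_j$, and record $F(X)$. Apply the Gradient Lemma with $\eta=\varepsilon/8$ and $\varepsilon'=\varepsilon L/(4m\rho)$, and define

$$\psi(p')=\sum_j\hat g_j\sum_vp'_j(v)\ell_j(v).$$

We have $\psi(p)=0$. Keep the half-space $\psi\le0$, or stop if $\psi$ is identically zero. At the end, return the best recorded plan. Choose $\pi'$ so that, with probability at least $2/3$, all gradient estimates are accurate, and assume that they are.

Suppose that every recorded plan has $F(X)>V+\varepsilon L$. Let $Y$ be optimal. Let $p_j^*$ be the distribution on the two ends of an arc containing $y_j$ whose mean is $y_j$. Since $\ell_j$ is affine on that arc, the Cut Lemma gives

$$\psi(p^*)=\sum_j\hat g_j\ell_j(y_j)<-\varepsilon L+2L\eta+m\rho\varepsilon'=-\varepsilon L/2.$$

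Also $|\psi|\le2Lm\rho$ on $P$. With $\alpha=\varepsilon/(8m\rho)$, it follows that $\psi<0$ on $(1-\alpha)p^*+\alpha P$. So the method never stops early, and every ellipsoid contains a cube of side $\alpha/m$.

Each iteration multiplies the volume by at most $\exp(-1/(2\nu+2))$ (Grötschel, Lovász and Schrijver 1988). We reach a contradiction after $O(\nu^2\log(mn\rho/\varepsilon))$ iterations, so that many iterations suffice. Each uses at most $n+2$ evaluations. ∎

Theorems 1 and 3 together give the following.

**Corollary.** *Fix a tree with $\Delta\ge2$. Call $(R,e)$ attainable if, for every $\varepsilon>0$, the guarantee $(R,e+\varepsilon)$ can be met with a number of evaluations polynomial in $n$. For convex costs, the least $e\ge0$ with $(1,e)$ attainable is $\kappa$. For max-sum costs without mutual communication, the least $R\ge1$ with $(R,0)$ attainable is $\Delta-1$.*

Constraints can be treated in the same way. Suppose the constraints $F_h(X)\le b_h$ are consistent, where $b_h>0$ and each $F_h$ is a max-sum cost without mutual communication. Applying Theorem 3(b) to $\max_hF_h/b_h$ satisfies all of them within the factor $\Delta-1$, up to the tolerance.

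## 4. An Example

Take the tree in the example of EFLT, with center $v_4$ joined by unit arcs to $v_1$, $v_2$ and $v_3$. Here $\kappa=1/3$ and $\Delta-1=2$.

In (3) each destination is a uniformly random leaf. Choose $a$ slightly below $2/3$, with $an$ an integer. Then

$$F_Y(X)=\frac1n\max_{|J|=an}\Big[\sum_{j\in J}d(x_j,y_j)+\sum_{j\notin J}d(x_j,v_4)\Big].$$

The hidden plan costs $1-a$, or about $1/3$. A plan that puts at most $(1-a)n$ facilities in their correct branches costs exactly $a+\frac1n\sum_jd(x_j,v_4)$. To an observer of such plans the center appears optimal, at a cost of about $2/3$.

Now write $F_Y(X)=f_Y(D(X))$, with $f_Y$ given by the same formula, and allow the oracle of EFLT. Let $Z$ be the unit vector for the entry $d(x_j,v_i)$, where $i\le3$. Then $f_Y(Z)$ is $1/n$ if $y_j=v_i$, and 0 otherwise. Thus $2n$ evaluations at vectors corresponding to no plan reveal $Y$, whereas exponentially many plans would have to be tried.

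Finally, suppose the algorithm of case (b) reaches a center at which each $p_j$ is uniform on the leaves. The Balance Lemma selects $x_j=v_4$, with, say, the branch of $v_1$ forward. Then $\mu_j^+=1/3$ and $\mu_j^-=2/3$. The values of $s_j$ at $v_1,\dots,v_4$ are $(1,-1,-1,0)$, and those of $\ell_j$ are $(2,-1,-1,0)$. Doubling the first entry makes the cut pass through $p$, and this doubling is the factor 2 in the guarantee.

## Appendix

**Proof of the Elimination Lemma.** We use the separation conditions of Francis, Lowe and Ratliff (1978), in the direct path form of Tansel, Francis and Lowe (1980). Suppose we are given fixed points of a tree, some unknown points, and nonnegative upper bounds $Z$ on the distances that involve an unknown point. Regard the bounds as arc lengths of a network on these points. The bounds can all be met if and only if every path joining two fixed points through unknown points only is at least as long as the tree distance between its ends. (Coincident fixed points may be merged, keeping the smaller bounds.)

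Take the vertices and the $x_j$ as the fixed points, and $\zeta$ as the unknown points. The conditions read $AZ\ge q(X)$. The matrix $A$ does not depend on $X$, and each entry of $q(X)$ is either an entry of $D(X)$ or a distance between vertices.

Write $\Psi=\max_h\{c_h+w_h^TD(X)+\tilde w_h^T\tilde D\}$, where $\tilde D$ lists the distances involving $\zeta$. Since $\tilde w_h\ge0$, the number $\min_\zeta\Psi$ is the value of the linear program

$$\begin{aligned}\text{minimize}\quad&\tau\\ \text{subject to}\quad&\tau-\tilde w_h^TZ\ge c_h+w_h^TD(X)\quad\text{for all }h,\\&AZ\ge q(X),\qquad Z\ge0.\end{aligned}$$

This program is feasible and bounded. Its dual feasible region lies in a nonnegative orthant and does not depend on $X$. The value is therefore a maximum, over the finitely many dual vertices, of nonnegative combinations of the right sides. This is a max-sum cost. ∎

**Proof of the Gradient Lemma.** We may assume $\eta$ is at most the shortest arc length. In the arc of each $x_j$ choose a segment of length $\eta$ containing $x_j$, and identify it with $[0,\eta]$. For $0<h\le\eta/4$ draw $X'$ uniformly from $[h,\eta-h]^n$. A convex function has a gradient almost everywhere, so $g$ exists with probability one.

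Let $g_j^+$ and $g_j^-$ be the forward and backward difference quotients in coordinate $j$, with step $h$. Convexity gives $g_j^-\le g_j\le g_j^+$. With the other coordinates fixed, $g_j^-(t)=g_j^+(t-h)$, and so

$$\int_h^{\eta-h}(g_j^+-g_j^-)\,dt=\int_{\eta-2h}^{\eta-h}g_j^+\,dt-\int_0^hg_j^+\,dt\le2Lh.$$

Take $\hat g=g^+$, which requires $n+1$ evaluations. Then $\mathrm E\|\hat g-g\|_1\le4nLh/\eta$. Markov's inequality gives the claim when $h\le\eta\varepsilon'\pi'/(4nL)$. ∎
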